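\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{titlesec}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{conj}{Conjecture}[section]
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Roman{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dF}{d_{\mathcal F}}

\title{\textbf{The price of never losing to chance\\ in extreme change-point detection}}
\author{Claude}
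\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One point is drawn from each of two unknown distributions and a third from their 50--50 mixture, and we must guess where the third came from. The nearest-neighbor rule can do worse than a coin flip, while other rules are \emph{safe}: they never do. We prove that in $\R^d$, $d\ge2$, no rule has the successes of the nearest-neighbor rule without failures of its own. A rule with accuracy at least $1/2+\gamma$, $\gamma>0$, on all pairs of densities where Euclidean nearest neighbor reaches $1/2+1/60$ has accuracy below $1/2-\gamma^2/1000$ on some other pair. There is no such obstruction on the line, or with two points from each distribution. On a space of $m$ points we find the price of safety up to constants. For every rule that treats the two classes symmetrically, some safe rule keeps a fraction of order $m^{-3/4}$ of its advantage on all pairs at once, and this order is optimal. For replacing a safe rule by a kernel rule, the optimal order is $m^{-1/2}$. Finally, we construct safe rules with advantage of order $1/D$ on random problems where every kernel rule and every rank rule has expected advantage $O(D2^{-D})$.
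\end{abstract}

\section{Introduction}

The smallest change-point problem has three independent observations $X$, $Y$, and $Z$. The first has law $P$, the last has law $Q$, and a fair coin decides whether $Y$ has law $P$ or $Q$. We know nothing about $P$ and $Q$, and must guess the coin. The \emph{advantage} of a rule is its probability of being correct minus $1/2$. Let us call a rule \emph{safe} if its advantage is nonnegative for all $P$ and $Q$.

Bleakley \cite{B} conjectured that the nearest-neighbor rule on the line has two properties: it beats chance whenever $P\ne Q$, and no rule does better. Bleakley and Ramdas \cite{BR} showed that it is not even safe. They also built rules that beat chance for all distinct laws on any countably generated space, some based on kernels and some on orders. Their impossibility results concern other experiments, in which the coin is biased in an unknown way or is replaced by an adversary.

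One may therefore hope that another rule has both conjectured properties, at least approximately. Is there a safe rule that does reasonably well whenever the nearest-neighbor rule does well? More generally, how much of the advantage of a given rule must we give up in order to be safe? And are kernels and orders the best ways of being safe? We give the following answers.

\begin{enumerate}
\item Safety is a strong constraint. The advantage of a safe rule lies between constant multiples of the fourth and second powers of a distance $\sup_{f\in\mathcal F}|Pf-Qf|$, where $\mathcal F$ is a uniform Glivenko--Cantelli class (Theorem~\ref{structure}).

\item The Euclidean nearest-neighbor rule has a safe substitute only in dimension one. For $d\ge2$, a rule with advantage at least $\gamma>0$ wherever nearest neighbor has advantage at least $1/60$ must somewhere have advantage below $-\gamma^2/1000$ (Theorem~\ref{plane}). In high dimension, there are random problems on which nearest neighbor is nearly always right and every safe rule is nearly a coin flip (Theorem~\ref{highdim}).

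\item On $m$ points, the worst-case factor lost in making a symmetric rule safe has order exactly $m^{3/4}$ (Theorem~\ref{price}). The worst-case factor lost in replacing a safe rule by a kernel rule has order exactly $m^{1/2}$ (Theorem~\ref{kernel}).

\item On suitable finite spaces there are safe rules which, on certain problems, are exponentially better than all kernel rules, all rank rules, and their mixtures (Theorem~\ref{exotic}).
\end{enumerate}

The first two results are peculiar to having one example per class. With two per class, any rule can be made safe at the cost of squaring its advantage (Remark~\ref{two}).

The common tool is the cyclic identity in Eq.~\ref{cyclic}. It is the equation of a Killing tensor on flat space, and we use it somewhat as Cotlar's identity \cite{C} is used for the Hilbert transform. The example behind the exponent $3/4$ uses the mutually unbiased bases of \cite{I,WF}. Triple products like the ones we use were studied for equiangular lines in \cite{AFF}. We have not tried to optimize constants.

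\section{A general constraint on safe rules}

A \emph{rule} on a measurable space $\Omega$ is a measurable function $h:\Omega^3\to[-1,1]$. It answers ``$P$'' with probability $(1+h(X,Y,Z))/2$. For finite signed measures we write
$$h(r,s,t)=\iiint h(x,y,z)\,r(dx)\,s(dy)\,t(dz),$$
and similarly $s(f)$ and $k(s,t)$ for functions of one and two variables. Let $\|s\|$ be the total variation norm, so that $\|P-Q\|\le2$, and let $M_0$ be the space of finite signed measures of total mass zero. The advantage of $h$ is
$$\Adv_h(P,Q)=\tfrac14\,h(P,P-Q,Q).$$

A rule is \emph{symmetric} if it treats the two classes alike, i.e., $h(z,y,x)=-h(x,y,z)$. The \emph{symmetrization} of any rule $h$ is $\frac12(h(x,y,z)-h(z,y,x))$, and its advantage is the average of $\Adv_h(P,Q)$ and $\Adv_h(Q,P)$. The nearest-neighbor rule $\mathrm{sign}(|z-y|-|x-y|)$, with $\mathrm{sign}(0)=0$, is symmetric. So is the \emph{kernel rule} $k(x,y)-k(z,y)$ of \cite{BR}, where $k$ is a positive semidefinite kernel with values in $[0,1]$. Its advantage is $\frac14k(P-Q,P-Q)$, a quarter of the squared maximum mean discrepancy \cite{G}.

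To a symmetric rule we attach the trilinear form
$$G(r;s,t)=\tfrac12\big(h(s,t,r)+h(t,s,r)\big),\qquad |G(r;s,t)|\le\|r\|\,\|s\|\,\|t\|.$$
Since $h(r,s,r)=0$ for all $r$ and $s$, we have
\begin{equation}\label{adv}
4\,\Adv_h(P,Q)=G(P;s,s)=G(Q;s,s),\qquad s=P-Q.
\end{equation}
The sum of $h$ over the six orderings of its arguments vanishes. Hence
\begin{equation}\label{cyclic}
G(r;s,t)+G(s;t,r)+G(t;r,s)=0,\quad\text{and so}\quad G(r;s,s)=-2\,G(s;r,s).
\end{equation}

\begin{lem}\label{basic}
A safe rule has the same advantage as its symmetrization. A symmetric rule is safe if and only if $G(R;s,s)\ge0$ for every probability measure $R$ and every $s\in M_0$.
\end{lem}

\noindent\textbf{Proof}. Let $h$ be safe and $0\ne s\in M_0$. Put $R_\theta=(1-\theta)R+\theta|s|/\|s\|$ for $0<\theta<1$. For small $t$ of either sign, $R_\theta+ts$ is a probability measure, and
$$0\le4\,\Adv_h(R_\theta+ts,R_\theta)=t\,h(R_\theta,s,R_\theta)+t^2\,h(s,s,R_\theta).$$
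The first coefficient is therefore zero and the second nonnegative. Letting $\theta\to0$ gives $h(R,s,R)=0$ and $h(s,s,R)\ge0$. The equality, applied to $R=P$, $Q$, and $(P+Q)/2$, gives $h(P,s,Q)=-h(Q,s,P)$, which is the first claim. The inequality is one direction of the second claim, and Eq.~\ref{adv} is the other. $\square$

\medskip
From now on we take safe rules to be symmetric. Each probability measure $R$ then defines a Hilbert seminorm $\|s\|_R=G(R;s,s)^{1/2}\le\|s\|$ on $M_0$. The cyclic identity ties these seminorms to each other.

\begin{theo}\label{structure}
For every safe rule $h$ on any measurable space, there is a class $\mathcal F$ of measurable functions with values in $[-1,1]$ such that $\dF(P,Q):=\sup_{f\in\mathcal F}|P(f)-Q(f)|$ satisfies
\begin{equation}\label{sandwich}
\frac{\dF(P,Q)^4}{400}\le\Adv_h(P,Q)\le\frac{\dF(P,Q)^2}{4}\qquad\text{for all }P,Q.
\end{equation}
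Moreover, if $P_n$ is the empirical measure of $n$ independent draws from any $P$, then $\dF(P_n,P)^4$ has (outer) expectation at most $400/n$.
\end{theo}

\noindent\textbf{Proof}. Consider the bounded measurable functions $x\mapsto G(R;t,\delta_x)$, where $R$ is a probability measure, $t\in M_0$, and $\|t\|_R\le1$. By Cauchy--Schwarz, the values of such a function at $x$ and $y$ differ by at most $\|\delta_x-\delta_y\|_R\le2$. Shift each by a constant to take values in $[-1,1]$, and call the resulting class $\mathcal F$. For $s=P-Q$ we get $\dF(P,Q)=\sup_R\|s\|_R$, so the upper bound follows from Eq.~\ref{adv}.

For the lower bound, put $r=R-Q$. By Eq.~\ref{cyclic}, Cauchy--Schwarz, and $\|s\|_P=\|s\|_Q\le2$,
$$\|s\|_R^2=\|s\|_Q^2-2G(P;r,s)+2G(Q;r,s)\le\|s\|_Q^2+4\|s\|_P+4\|s\|_Q\le10\|s\|_Q.$$
Thus $\dF(P,Q)^4\le100\|s\|_Q^2=400\,\Adv_h(P,Q)$.

Finally, expand $G(P;P_n-P,P_n-P)$. The cross terms have mean zero, and each of the $n$ diagonal terms is at most $4/n^2$. So $\E\,\Adv_h(P_n,P)\le1/n$, and Eq.~\ref{sandwich} gives the last claim. $\square$

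\begin{rem}
Up to a squaring, a safe rule only sees the difference $P-Q$. Mass shared by $P$ and $Q$ might indicate where to look for this difference, but a safe rule can make only limited use of such a clue. The nearest-neighbor rule does use such clues, as we shall see.
\end{rem}

\begin{rem}\label{two}
Suppose we have two draws $X_1,X_2$ from $P$ and two draws $Z_1,Z_2$ from $Q$. Given any rule $h$, put $f=h(X_1,\cdot,Z_1)$, and apply the kernel rule with $k(x,y)=(1+f(x)f(y))/2$ to $(X_2,Y,Z_2)$. The advantage is $\frac18\E[(P(f)-Q(f))^2]$, which is at least $2\,\Adv_h(P,Q)^2$ by Jensen's inequality.
\end{rem}

\section{The Euclidean setting}

\subsection{The line}

On the line, classical facts about the Cram\'er--von Mises distance (see \cite{L,BR}) give a safe substitute for the nearest-neighbor rule. The \emph{median rule} sorts the three points, breaking ties at random. It answers $P$ if $X$ is in the middle, answers $Q$ if $Z$ is, and otherwise flips a coin.

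\begin{prop}
For all $P,Q$ on $\R$, the median rule has advantage at least $2\,|\Adv_{\NN}(P,Q)|^3$.
\end{prop}

\noindent\textbf{Proof}. Let $\Delta=\sup|F_P-F_Q|$, where $F$ denotes a cdf. For $x\ne z$, the nearest-neighbor rule is $\pm\,\mathrm{sign}(y-(x+z)/2)$ as a function of $y$. Hence $|\Adv_{\NN}|\le\Delta/2$.

It remains to show that the median rule has advantage at least $\Delta^3/4$. Let $H=(F_P+F_Q)/2$, and replace each observation $x$ by an independent uniform point of $[H(x-),H(x)]$. This carries out the tie-breaking, makes both cdfs continuous, and does not decrease $\Delta$. The probability that a draw from $Q$ falls between two draws from $P$ is now $p=2\int F_P(1-F_P)\,dF_Q$. Define $p'$ by exchanging $P$ and $Q$, and put $\omega^2=\int(F_P-F_Q)^2dF_P$. Integration by parts gives $p+p'=\frac23-2\omega^2$, so the advantage is $\frac14(1-\frac32(p+p'))=\frac34\omega^2$. If $F_P(t)-F_Q(t)=\Delta$, then $F_P(x)-F_Q(x)\ge F_P(x)-F_Q(t)$ for $x\le t$, whence $\omega^2\ge\int_0^\Delta u^2du=\Delta^3/3$. If the difference at $t$ is $-\Delta$, use $x\ge t$ instead. $\square$

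\subsection{The plane and beyond}

From dimension two on, no inequality of this kind holds for any safe rule, even with the cube replaced by another strictly increasing function vanishing at zero.

\begin{theo}\label{plane}
Let $d\ge2$ and $\gamma>0$. Let $h$ be any rule on $\R^d$ such that $\Adv_h(P,Q)\ge\gamma$ for every pair of laws with densities satisfying $\Adv_{\NN}(P,Q)\ge1/60$. Then some pair of laws with densities satisfies $\Adv_h(P,Q)<-\gamma^2/1000$.
\end{theo}

The proof uses pairs of thin parallel strips. Fix a small $\ell>0$. For $p\in\R^2$, $\theta\in\R$, $\tau\ne0$, and $e=\pm1$, let $S^e(p,\theta,\tau)$ be the law of
$$p+\big(\ell U,\ \theta\ell U+\tau(e+V)\big),$$
where $U$ and $V$ are independent and uniform on $[0,1]$ and $[-\frac1{10},\frac1{10}]$. This law has a density. We take $\tau=\pm\ell^{\xi}$, with a fair sign and an independent $\xi$ uniform on $[5/4,7/4]$, so that $\ell^2\ll|\tau|\ll\ell$. When the slope is random too, three points do not reveal which strips they lie on.

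\begin{lem}\label{strips}
Let $(p,\theta)$ be independent of $\tau$, with a density on $\R^3$ not depending on $\ell$. Fix $\rho\ne0$. Given $(p,\theta,\tau)$, draw three independent points from $S^{e_i}(p,\theta,\rho\tau)$, $i=1,2,3$. As $\ell\to0$, the unconditional laws of this triple for the eight choices of $(e_1,e_2,e_3)$ are within $o(1)$ of each other in total variation.
\end{lem}

\noindent\textbf{Proof}. Condition on the variables $U_i,V_i$. Almost surely, we can write $e_i+V_i=\alpha+\beta U_i+\kappa\one_{\{i=3\}}$ with $\kappa\ne0$. The $i$th point is then
$$p'+\big(\ell U_i,\ \theta'\ell U_i+\tau'\one_{\{i=3\}}\big),\quad\text{where}\quad p'=p+(0,\rho\alpha\tau),\quad\theta'=\theta+\rho\beta\tau/\ell,\quad\tau'=\rho\kappa\tau.$$
We have $|\tau|/\ell\le\ell^{1/4}$, and translation is continuous in $L^1(\R^3)$. So the law of $(p',\theta',\tau')$ is within $o(1)$ of that of $(p,\theta,\tau')$. Next, $\tau$ has a fair sign, and $\log|\tau|$ is uniform on an interval whose length tends to infinity. So the law of $(p,\theta,\tau')$ is within $o(1)$ of that of $(p,\theta,\tau)$, which does not involve the $e_i$. Dominated convergence removes the conditioning. $\square$

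\medskip
\noindent\textbf{Proof of Theorem~\ref{plane}}. Since $\Adv_{\NN}(P,Q)=\Adv_{\NN}(Q,P)$, the hypothesis passes to the symmetrization of $h$, and the conclusion passes back. We may thus take $h$ symmetric. Put $\delta=\gamma^2/1000$, and suppose that $\Adv_h\ge-\delta$ for all laws with densities. We treat $d=2$. For larger $d$, append to every point $d-2$ independent coordinates uniform on $[0,\ell^2]$, which affects none of the estimates.

\medskip
\emph{Step 1: three clusters in a row.} Draw $(a,\theta)$ uniformly from $[0,1]^2\times[0,1]$, independently of $\tau$. Set
$$v=(-\theta,1),\qquad b=a+v,\qquad c=b+\Big(1-\frac{|\tau|}{2|v|^2}\Big)v.$$
Let $A^\pm=S^{\pm1}(a,\theta,\tau)$ and $B^\pm=S^{\pm1}(b,\theta,-\tau/2)$, and let $C$ be uniform on the disc of radius $\ell^2$ around $c$. Define
$$P=\tfrac13(A^++B^++C),\qquad Q=\tfrac13(A^-+B^-+C),$$
and write $s_A=A^+-A^-$ and $s_B=B^+-B^-$.

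We claim that $\Adv_{\NN}(P,Q)\to1/54$ as $\ell\to0$, uniformly in $(a,\theta,\tau)$. Write $\eta$ for the nearest-neighbor rule. Then $108\,\Adv_{\NN}(P,Q)$ is the sum of the terms $\eta(M,s,M')$ with $M\in\{A^+,B^+,C\}$, $s\in\{s_A,s_B\}$, and $M'\in\{A^-,B^-,C\}$.

Take $x=a+\alpha$ from $A^e$, $y=b+\beta$ from $B^{e'}$, and $z=b+v+\zeta$ from $C$. The vectors $\alpha,\beta,\zeta$ have length $O(\ell)$, and $v$ is normal to the strips, so
\begin{align*}
|z-y|^2-|x-y|^2&=2\langle v,\zeta\rangle-4\langle v,\beta\rangle+2\langle v,\alpha\rangle+O(\ell^2)\\
&=-|\tau|+2\tau(e+e'+V+V')+O(\ell^2).
\end{align*}
For small $\ell$, this is positive if $e=e'=\mathrm{sign}(\tau)$ and negative otherwise. Therefore
$$\eta(A^+,s_B,C)+\eta(C,s_B,A^-)=\eta(s_A,s_B,C)=2.$$
The other terms are negligible:
\begin{itemize}
\item Those with $M=M'=C$ vanish by symmetry.
\item In $\eta(A^+,s_B,A^-)$, the difference of squared distances is $2\tau(2+V-V')+O(\ell^2)$, where $V,V'$ now belong to $x,z$. Its sign is constant and $s_B$ has mass zero, so the term vanishes. The same holds for $\eta(B^+,s_A,B^-)$, with $\tau$ in place of $2\tau$.
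\item In $\eta(A^+,s_A,A^-)$ and $\eta(B^+,s_B,B^-)$, the decision is determined by the three variables $U$ outside an event of probability $o(1)$, since $|\tau|/\ell\le\ell^{1/4}$. These terms are $o(1)$.
\item In all remaining terms, the two distances differ by at least $1-O(\ell)$, with a constant sign. These terms vanish.
\end{itemize}
This proves the claim. By hypothesis, $\Adv_h(P,Q)\ge\gamma$ for all small $\ell$ and all $(a,\theta,\tau)$.

\medskip
\emph{Step 2: a rule on five points.} Regard $A^+,A^-,B^+,B^-,C$ as five symbols. Define a symmetric rule on them by $h_\ell(M_1,M_2,M_3)=\E\,h(M_1,M_2,M_3)$, where the expectation is over $(a,\theta,\tau)$. Its advantage on two mixtures of symbols is the mean advantage of $h$ on the corresponding mixtures of laws. Take a subsequential limit $h_*$ as $\ell\to0$, and let $G$ be its trilinear form. Then $\Adv_{h_*}\ge-\delta$ everywhere, and $\Adv_{h_*}(P,Q)\ge\gamma$. By Lemma~\ref{strips}, applied to $(a,\theta)$ and to $(b,\theta)$, the rule $h_*$ is constant on $\{A^+,A^-\}^3$ and on $\{B^+,B^-\}^3$. In particular,
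\begin{equation}\label{blind}
G(A^\pm;s_A,s_A)=G(B^\pm;s_B,s_B)=0.
\end{equation}

\emph{Step 3: using the other clusters causes losses.} Let $R=(P+Q)/2$ and $g_A=G(R;s_A,s_A)\le4$. We show that $g_A\le256\sqrt\delta$, and may assume $g_A>0$. Put $\bar A=(A^++A^-)/2$, $r=R-\bar A$, and $t=g_A/256$. Consider the two pairs of probability measures
$$P_\pm=(1-t)A^\pm+tR,\qquad Q_\pm=\bar A\pm s_A/4.$$
We have $P_\pm-Q_\pm=\pm(1-t)s_A/4+t(R-Q_\pm)$. By Eqs.~\ref{adv} and~\ref{blind},
$$-4\delta\le4\,\Adv_{h_*}(P_\pm,Q_\pm)\le\pm\frac{t(1-t)}2\,G(Q_\pm;s_A,r)+4t^2.$$
Add the two inequalities. We have $Q_+-Q_-=s_A/2$, and $G(s_A;s_A,r)=-g_A/2$ by Eqs.~\ref{cyclic} and~\ref{blind}. Thus
$$-8\delta\le-\frac{t(1-t)g_A}8+8t^2\le-\frac{g_A^2}{8192},$$
as required. In the same way, $g_B:=G(R;s_B,s_B)\le256\sqrt\delta$.

Finally, let $(P',Q')$ be obtained from $(P,Q)$ by exchanging $B^+$ and $B^-$. Both pairs have midpoint $R$, and their differences are $(s_A\pm s_B)/3$. By Eq.~\ref{adv},
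$$\gamma-\delta\le\Adv_{h_*}(P,Q)+\Adv_{h_*}(P',Q')=\frac{g_A+g_B}{18}\le\frac{256}9\sqrt\delta<0.9\,\gamma.$$
But $\gamma\le1/2$, so $\delta\le\gamma/2000$. This is a contradiction. $\square$

\subsection{High dimension}

If the dimension may grow, the gap becomes as large as possible.

\begin{theo}\label{highdim}
For each prime $q$, there is a random pair $(P,Q)$ of laws on a fixed finite subset of $\R^{q^3}$ for which the nearest-neighbor rule has expected accuracy at least $1-1/q$, while every safe rule has expected accuracy at most $1/2+29/\sqrt q$.
\end{theo}

\noindent\textbf{Proof}. In $\F_q^3$, consider the $q^3$ lines with direction $(1,t,t^2)$ for some $t\in\F_q$. Represent each point by the indicator vector of the set of these lines through it. Two distinct points are then at squared distance $2q-2$ if they share such a line, and $2q$ otherwise. Let $P$ and $Q$ be uniform on two independent, uniformly chosen lines. The point $Y$ always shares a line with the example from its own class. It shares one with the other example with probability at most $1/q$. This gives the first claim.

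Let $\lambda$ be uniform on $\F_q^3$. A nonzero linear form vanishes on at most two of the $q$ directions. Expanding $f$ in characters therefore gives $\E(P(f)-\lambda(f))^2\le(2/q)\mathrm{Var}_\lambda(f)$. For a safe rule, write $\|s\|_\lambda^2=\sum_is(f_i)^2$ on $M_0$. Then $\sum_i\mathrm{Var}_\lambda(f_i)$ is the average over $x$ of $\|\delta_x-\lambda\|_\lambda^2$, which is at most $4$. By Eq.~\ref{adv}, $\E\,\Adv_h(P,\lambda)\le2/q$. Theorem~\ref{structure} gives $\E\,\dF(P,\lambda)^4\le800/q$, and likewise for $Q$. With the triangle inequality for $\dF$, it then gives
$$\E\,\Adv_h(P,Q)\le\tfrac12\,\E\big(\dF(P,\lambda)^2+\dF(Q,\lambda)^2\big)\le\sqrt{800/q}\le29/\sqrt q.\qquad\square$$

\section{The finite setting}

Now let $\Omega$ have $m$ points. We write $\lambda$ for the uniform law, $I$ for the kernel $\one_{\{x=y\}}$, and $|s|_2$ for the Euclidean norm. In this setting we can find the price of safety up to constants.

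\subsection{From arbitrary rules to safe rules}

\begin{theo}\label{price}
For every symmetric rule $h$ on $m$ points, there is a safe rule $h'$ such that
$$\Adv_{h'}(P,Q)\ge\frac{|\Adv_h(P,Q)|}{3\,m^{3/4}}\qquad\text{for all }P,Q.$$
Conversely, there is an absolute constant $c>0$ such that, for all large $m$, some symmetric rule $h$ on $m$ points has the following property. If $h'$ is safe, $\Lambda>0$, and $\Lambda\,\Adv_{h'}\ge\Adv_h$ for all $P,Q$, then $\Lambda\ge c\,m^{3/4}$.
\end{theo}

We begin with a way of constructing safe rules.

\begin{lem}\label{build}
For each $z\in\Omega$, let $L_z$ be a positive semidefinite kernel with diagonal at most $1$. There is a safe rule $h_1$ such that $h_1(s,s,\delta_z)\ge L_z(s,s)/(4\sqrt m)$ for all $z\in\Omega$ and $s\in M_0$.
\end{lem}

\noindent\textbf{Proof}. Put $\bar L=\frac1m\sum_xL_x$ and $K=\frac{\sqrt m}2(I+\bar L)$, and define
$$4\sqrt m\;h_1(x,y,z)=L_z(x,y)-L_x(z,y)+K(x,y)-K(z,y).$$
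The right side is at most $2+2\sqrt m\le4\sqrt m$ in absolute value, so $h_1$ is a symmetric rule. For $s\in M_0$,
\begin{equation}\label{h1}
4\sqrt m\;h_1(s,s,\delta_z)=L_z(s,s)-\sum_xs(x)L_x(\delta_z,s)+K(s,s).
\end{equation}
By Cauchy--Schwarz, the middle term has absolute value at most
$$\sum_x|s(x)|\,L_x(s,s)^{1/2}\le\sqrt m\,|s|_2\,\bar L(s,s)^{1/2}\le K(s,s).$$
This proves the inequality, and Lemma~\ref{basic} gives safety. $\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{price}}. \emph{The upper bound.} Put $L_z(y,y')=\frac1m\sum_xh(x,y,z)h(x,y',z)$. Then
$$|h(s,s,\delta_z)|\le\sqrt m\,|s|_2\,L_z(s,s)^{1/2}\le\tfrac12m^{3/4}|s|_2^2+\tfrac12m^{1/4}L_z(s,s).$$
Let $h_0$ be the kernel rule of $I$, let $h_1$ be given by Lemma~\ref{build}, and set $h'=(h_0+4h_1)/5$. For $s\in M_0$, the right side above is at most $\frac52m^{3/4}h'(s,s,\delta_z)$. Take $s=P-Q$ and integrate over $z$ with respect to $Q$.

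\medskip
\emph{The lower bound.} By Bertrand's postulate, it suffices to work on a subset of $n^2$ points, where $n$ is an odd prime and $n^2\ge m/4$, and to extend the rule by zero. We identify this subset with $\Omega=\F_n^2$. Let $\omega=e^{2\pi i/n}$. For $x=(a_x,b_x)$, define a unit vector of $\mathbb C^n$ by
$$\varphi_x(t)=n^{-1/2}\omega^{a_xt^2+b_xt},\qquad t\in\F_n.$$
For each fixed $a_x$, these vectors form an orthonormal basis. For $a_x\ne a_y$, completing the square in the Gauss sum gives
\begin{equation}\label{gauss}
\langle\varphi_x,\varphi_y\rangle=n^{-1/2}\,\varepsilon\,\omega^{-(b_y-b_x)^2/(4(a_y-a_x))},
\end{equation}
where $|\varepsilon|=1$ and $\varepsilon$ depends only on $a_y-a_x$. (Inner products are conjugate-linear in the first argument.) Put
$$T(x,y,z)=\mathrm{Re}\big(\langle\varphi_x,\varphi_y\rangle\langle\varphi_y,\varphi_z\rangle\langle\varphi_z,\varphi_x\rangle\big).$$
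This function is invariant under all permutations of $x,y,z$. For fixed $z$ it is positive semidefinite in $(x,y)$, being the real Gram matrix of the vectors $\langle\varphi_x,\varphi_z\rangle\varphi_x$. Summing over the $n$ bases gives
\begin{equation}\label{marginal}
\sum_zT(x,y,z)=n\,|\langle\varphi_x,\varphi_y\rangle|^2=n\one_{\{x=y\}}+1-\one_{\{a_x=a_y\}}.
\end{equation}

Write $\bar\delta_x=\delta_x-\lambda$. For a symmetric rule $g$ with trilinear form $G$, define
$$E_z(g)=\sum_{x,y}T(x,y,z)\,G(\delta_z;\bar\delta_x,\bar\delta_y)=\sum_{x,y}W_z(x,y)\,g(x,y,z),$$
where $W_z(x,y)=T(\bar\delta_x,\bar\delta_y,\delta_z)$. Suppose that $g$ is safe. Then $E_z(g)\ge0$, since it is the trace of a product of two positive semidefinite matrices. By the invariance of $T$ and Eq.~\ref{cyclic},
$$\sum_{x,y,z}T(x,y,z)\,G(\bar\delta_z;\bar\delta_x,\bar\delta_y)=0.$$
We may therefore replace $\delta_z$ by $\lambda$ in $\sum_zE_z(g)$, and then apply Eq.~\ref{marginal}. Its constant term contributes zero, and its last term contributes a nonpositive amount. Hence
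\begin{equation}\label{small}
\sum_zE_z(g)\le n\sum_x\|\bar\delta_x\|_\lambda^2\le4n^3\qquad\text{for every safe }g.
\end{equation}

Now let $\mathcal Z$ be the set of points $z$ with $a_z\in\{1,\dots,(n-1)/2\}$. For $z\in\mathcal Z$ and $x\notin\mathcal Z$, put $h(x,y,z)=-h(z,y,x)=\mathrm{sign}\,W_z(x,y)$. Put $h=0$ elsewhere. This is a symmetric rule, and
$$\sum_{z\in\mathcal Z}E_z(h)=\sum_{z\in\mathcal Z,\ x\notin\mathcal Z}\ \sum_y|W_z(x,y)|.$$
Suppose that $a_x,a_y,a_z$ are distinct. Eq.~\ref{marginal} gives $W_z(x,y)=T(x,y,z)-n^{-2}$. By Eq.~\ref{gauss}, $T(x,y,z)=n^{-3/2}\cos\vartheta$, where $e^{i\vartheta}$, as a function of $b_y$, is a unit constant times $\omega$ raised to a quadratic polynomial. The leading coefficient of this polynomial is
$$-\frac1{4(a_y-a_x)}-\frac1{4(a_z-a_y)}=-\frac{a_z-a_x}{4(a_y-a_x)(a_z-a_y)}\ne0.$$
The average of $e^{2i\vartheta}$ over $b_y$ thus has modulus $n^{-1/2}$. So the average of $|\cos\vartheta|\ge\cos^2\vartheta$ is at least $(1-n^{-1/2})/2$. Summing,
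\begin{equation}\label{large}
\sum_{z\in\mathcal Z}E_z(h)\ge\big(\tfrac18-o(1)\big)\,n^{9/2}.
\end{equation}

If $h'$ is safe and $\Lambda\,\Adv_{h'}\ge\Adv_h$, then $(\Lambda h'-h)/(\Lambda+1)$ is a safe rule. Hence $E_z(h)\le\Lambda E_z(h')$ for every $z$. Sum over $z\in\mathcal Z$, and use $E_z(h')\ge0$ for $z\notin\mathcal Z$. Eqs.~\ref{small} and~\ref{large} give $\Lambda\ge(\frac1{32}-o(1))\,n^{3/2}$, and $n^{3/2}\ge(m/4)^{3/4}$. $\square$

\subsection{From safe rules to kernel rules}

\begin{theo}\label{kernel}
For every safe rule on $m$ points, some kernel rule has at least $1/(28\sqrt m)$ times its advantage for all $P,Q$. Conversely, there is an absolute constant $c>0$ such that, for every $m\ge2$, some safe rule on $m$ points admits no kernel rule with more than $1/(c\sqrt m)$ times its advantage for all $P\ne Q$.
\end{theo}

\noindent\textbf{Proof}. For a safe rule, a probability measure $R$, and $s\in M_0$, Eq.~\ref{cyclic} gives
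\begin{align*}
\|s\|_R^2&=\|s\|_\lambda^2-2\sum_xs(x)\,G(\delta_x;R-\lambda,s)\le\|s\|_\lambda^2+4\sum_x|s(x)|\,\|s\|_{\delta_x}\\
&\le\|s\|_\lambda^2+4\sqrt m\,|s|_2\|s\|_\lambda\le(1+2\sqrt m)\|s\|_\lambda^2+2\sqrt m\,|s|_2^2.
\end{align*}
The last expression is $K(s,s)$ for the positive semidefinite kernel
$$K(x,y)=(1+2\sqrt m)\,G(\lambda;\delta_x-\lambda,\delta_y-\lambda)+2\sqrt m\,\one_{\{x=y\}},$$
whose diagonal is at most $14\sqrt m$. The kernel $k=\frac12+K/(28\sqrt m)$ takes values in $[0,1]$ and proves the first claim.

For the converse, we may assume that $m$ is a power of two. Indeed, a safe rule on a subset extends to a safe rule on $\Omega$ by first mapping every point into the subset, fixing those already in it. Let $f_z$, $z\in\Omega$, be the rows of a Sylvester--Hadamard matrix. One row is constant, and the others lie in $M_0$. Apply Lemma~\ref{build} with $L_z(x,y)=f_z(x)f_z(y)$. Suppose that $\Lambda$ times the advantage of a kernel rule $k$ is always at least $\Adv_{h_1}$. Lemma~\ref{basic}, applied to the rescaled difference of the two rules, gives
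$$\Lambda\,k(f_z,f_z)\ge h_1(f_z,f_z,\delta_z)\ge m^{3/2}/4$$
for each nonconstant row. But $\sum_zk(f_z,f_z)=m\,\mathrm{tr}(k)\le m^2$. Hence $\Lambda\ge(m-1)/(4\sqrt m)$. $\square$

\begin{rem}
This example also shows that the gap between the powers $2$ and $4$ in Theorem~\ref{structure} is needed. Fix a nonconstant row $f_z$, and let $P$ and $Q$ be uniform on $\{f_z=1\}$ and $\{f_z=-1\}$. Here $\bar L=I$, so averaging Eq.~\ref{h1} over its last argument with respect to $\lambda$ gives $\Adv_{h_1}(P,Q)\le1/m$. The pair $(P+\delta_z)/2$, $(Q+\delta_z)/2$ has half the difference, but its advantage is at least $1/(32\sqrt m)$.
\end{rem}

\section{More general safe rules}

Call $h$ a \emph{rank rule} if, for some fixed map $\phi:\Omega\to\R$, its value depends only on the order pattern of $\phi(x),\phi(y),\phi(z)$, ties included. Since kernels and orders underlie the constructions of \cite{BR}, one might suspect that they account for all safe rules up to a polynomial loss. They do not.

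\begin{theo}\label{exotic}
For each integer $D\ge1$, there are a finite space, a safe rule $h$, and a random pair $(P,Q)$ such that $\Adv_h(P,Q)\ge1/(2000D)$ always, while every kernel rule and every rank rule has expected advantage $O(D2^{-D})$. The same bound holds for their mixtures, and its implied constant is absolute.
\end{theo}

\noindent\textbf{Proof}. \emph{Step 1: the space.} Take a rooted tree of depth $D$ in which each internal node has $b=256$ children. Let $q$ be a prime between $4b^{2D+2}$ and $8b^{2D+2}$, let $N=4^D$, and let $\Omega=\F_q^N$. Thus $m=|\Omega|$ satisfies $\log m=O(D4^D)$. We attach a subspace $V_\nu$ to each node $\nu$. The root receives $\Omega$. Each child receives a subspace of its parent's space with a quarter of its dimension, so that leaves receive lines. Call a leaf \emph{active} for a linear form $\xi$ if $\xi$ vanishes on its space but not on its parent's. We require that:
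\begin{itemize}
\item[(a)] the spaces of any three distinct siblings are linearly independent;
\item[(b)] every linear form has at most $2N$ active leaves.
\end{itemize}
Choose the subspaces uniformly at random from the root down, independently given their parents. A given triple violates (a) with probability at most $1/q$, and there are at most $b^{D+2}$ triples. Given $\xi$ and the internal nodes, the $b^D$ leaves are active independently, each with probability at most $1/q$. So (b) fails with probability at most $q^N(b^D/q)^{2N}$. Each failure has probability at most $1/4$, and we fix a choice satisfying (a) and (b).

By (a), for $u\ne0$ the nodes whose spaces contain $u$ form a path from the root. Let $\nu(u)$ be its last node. A \emph{cell} is a node $\nu$ together with a coset of $V_\nu$. The \emph{parent} of a non-root cell is the cell of the parent node that contains it.

\medskip
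\emph{Step 2: the rule.} Given distinct $x,y,z$, let $\nu$ be the deepest node whose space contains all three differences. Say that a pair of these points is \emph{linked} if its difference lies in the space of a child of $\nu$. Two linked pairs use different children, by the choice of $\nu$. By (a), at most two pairs are linked. Define
$$\Gamma_z(x,y)=\begin{cases}
0&\text{if no pair is linked,}\\
4&\text{if only }xy\text{ is linked,}\\
1&\text{if }xy\text{ and one other pair are linked,}\\
-2&\text{if some pair is linked but }xy\text{ is not.}
\end{cases}$$
Put $\Gamma_z(x,y)=0$ if the three points are not distinct. Since $4-2-2=0$ and $1+1-2=0$, we always have $\Gamma_z(x,y)+\Gamma_x(y,z)+\Gamma_y(z,x)=0$. Define the symmetric rule
$$h(x,y,z)=\frac{\Gamma_z(x,y)-\Gamma_x(z,y)}{6bD}+\one_{\{x=y\}}-\one_{\{z=y\}}.$$
It takes values in $[-1,1]$, because the fraction vanishes unless the points are distinct. The cyclic relation gives $\sum_xs(x)\Gamma_x(\delta_z,s)=-\frac12\Gamma_z(s,s)$. So for $s\in M_0$,
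\begin{equation}\label{hform}
4bD\,h(s,s,\delta_z)=\Gamma_z(s,s)+4bD\,|s|_2^2.
\end{equation}

\emph{Step 3: safety.} Fix $z$, and let $\mathcal S_z$ be the set of cells that do not contain $z$ but whose parent does. For $S\in\mathcal S_z$, put $w_S(x)=0$ if $x\notin S$. For $x\in S$, put $w_S(x)=2$ if $\nu(x-z)$ is the node of the parent of $S$, and $w_S(x)=3/2$ otherwise. On $\Omega\setminus\{z\}$, consider the positive semidefinite kernel
$$K(x,y)=2\cdot\one_{\{\nu(x-z)=\nu(y-z)\}}+\sum_{S\in\mathcal S_z}w_S(x)w_S(y).$$
We claim that $K(x,y)=\Gamma_z(x,y)+2$ for $x\ne y$. The indicator equals $1$ exactly when neither $xz$ nor $yz$ is linked. Next, suppose that $S\in\mathcal S_z$ contains $x$ and $y$. The space of its parent contains all three differences. That node cannot be a proper ancestor of $\nu$, because its only child containing $x-y$ would then also contain $x-z$. So the parent node is $\nu$, the pair $xy$ is linked, and $S$ is unique. Conversely, if $xy$ is linked, such an $S$ exists. It contributes $4$ if no other pair is linked, and $3$ otherwise. In the four cases defining $\Gamma$, the values of $K$ are thus $2$, $6$, $3$, and $0$, as claimed.

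A point $x\ne z$ lies in at most $bD$ cells of $\mathcal S_z$, so $K(x,x)-2\le4bD$. Let $s'$ be the restriction of $s\in M_0$ to $\Omega\setminus\{z\}$, which has mass $-s(z)$. Then
$$\Gamma_z(s,s)=K(s',s')-2s(z)^2-\sum_{x\ne z}(K(x,x)-2)\,s(x)^2\ge K(s',s')-4bD\,|s|_2^2.$$
With Eq.~\ref{hform}, this gives
\begin{equation}\label{sos}
4bD\,h(s,s,\delta_z)\ge\sum_{S\in\mathcal S_z}s(w_S)^2\ge0,
\end{equation}
so $h$ is safe.

\medskip
\emph{Step 4: the random pair.} Choose a uniform leaf and a uniform cell $S$ of that leaf. Then choose uniformly another cell $S'$ of the same leaf, with the same parent cell. Let $P$ and $Q$ be uniform on $S$ and $S'$, and put $s=P-Q$. For every $z\in S'$, we have $S\in\mathcal S_z$ and $s(w_S)\ge3/2$. By Eqs.~\ref{adv} and~\ref{sos},
$$\Adv_h(P,Q)\ge\frac9{64bD}\ge\frac1{2000D}.$$

The law of $s$ is invariant under translations of $\Omega$. The integral against $s$ of the character given by $\xi$ has modulus at most $2$, and vanishes unless the chosen leaf is active for $\xi$. By (b) and Parseval's identity, every $f:\Omega\to\R$ satisfies
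\begin{equation}\label{cov}
\E\,s(f)^2\le\varepsilon\,\lambda(f^2),\qquad\varepsilon=8N/b^D=8\cdot64^{-D}.
\end{equation}
Writing a kernel as $\sum_if_i(x)f_i(y)$, we see that every kernel rule has expected advantage at most $\varepsilon/4$.

For a rank rule, order $\Omega$ according to $\phi$, breaking ties in a fixed way. For fixed $x$ and $z$, there is a partition of $\Omega$ into at most five intervals on each of which the rule is constant in $y$. Its advantage is therefore at most $\frac54\max_J|s(J)|$, where $J$ ranges over intervals. We now use the dyadic argument of Rademacher and Menshov. There are $L=\lceil\log_2m\rceil+1$ levels of dyadic intervals, and each interval is a disjoint union of at most $2L$ dyadic ones. By Cauchy--Schwarz and Eq.~\ref{cov},
$$\E\max_Js(J)^2\le2L\sum_{J\text{ dyadic}}\E\,s(J)^2\le2L^2\varepsilon.$$
The expected advantage is thus at most $5L\,8^{-D}=O(D2^{-D})$. The bound passes to mixtures because the advantage is linear in the rule. $\square$

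\medskip
The advantage of our rule tends to zero as $D$ grows, although slowly. We have not been able to keep it bounded away from zero, and we suspect that this is impossible.

\begin{conj}
For each $\gamma>0$, there is $\gamma'>0$ with the following property. For every safe rule $h$ on a finite space, some mixture of safe rank rules and kernel rules has advantage at least $\gamma'$ on every pair for which $\Adv_h(P,Q)\ge\gamma$.
\end{conj}

\begin{rem}
By Theorem~\ref{exotic}, $\gamma'$ would have to be exponentially small in $1/\gamma$. By Theorem~\ref{plane}, safety of $h$ cannot be dropped: the proof there works for arbitrary substitutes, and compactness transfers the obstruction to finite spaces once the laws are replaced by large samples from them. We do not use or prove this last reduction here.
\end{rem}

\end{document}
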